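\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\fnorm}[1]{\| #1 \|_{\rightarrow}}
\newcommand{\bnorm}[1]{\| #1 \|_{\leftarrow}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
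\DeclareMathOperator{\Order}{O}
\DeclareMathOperator{\rI}{I}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\title{\textbf{One-shot quantum state redistribution and the Bekenstein bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study state redistribution for a relativistic quantum field. Alice and Bob control complementary half-spaces, and Alice is to hand Bob the slab of width~$L$ next to their boundary. We show that if the total energy is at most~$E$, then $\pi EL/\ln 2$ qubits, plus a lower order term, suffice in a single shot. The bound does not involve the number of particle species, the interactions, or the area of the slab. The protocol is interactive, uses no entanglement beyond that of the field, and works for all states in any prescribed finite-dimensional subspace, at a cost independent of the subspace. We assume positivity of energy, causality, and that the half-space algebras are hyperfinite factors of type~$\mathrm{III}_1$, each the commutant of the other. The same method simulates evolution for time~$t$ with $\pi Et/\ln 2$ qubits in each direction, to leading order.

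In the vacuum sector of every Poincar\'e covariant local theory of this kind with at least two space dimensions, both costs are optimal for the worst-case subspace as~$E \to \infty$. Thus the Bekenstein bound, known so far as an inequality for entropies and capacities, gives the leading-order cost of a one-shot compression task.
\end{abstract}

\section{Introduction}

\subsection{Background and result}

In quantum state redistribution, a pure state~$\psi^{RABC}$ is divided among Alice~($AC$), Bob~($B$) and an inaccessible reference~($R$). The two parties wish to move~$C$ to Bob while keeping the joint state nearly intact. For many independent copies of a finite-dimensional state, the optimal entanglement-assisted cost is~$\frac12 \rI(R:C\,|\,B)$ qubits per copy~\cite{DY}.

The same quantity occurs in a law of physics. Bekenstein proposed that a system of energy~$E$ and size~$L$ has entropy~$\Order(EL)$, and that a signal of energy~$E$ conveys~$\Order(Et)$ bits in time~$t$~\cite{Bek1,Bek2}. (We set~$\hbar = c = 1$.) These statements need interpretation. A single particle has arbitrarily large entropy if it comes in enough species, and a region of a quantum field has infinite entropy even in the vacuum. Following Marolf, Minic, and Ross~\cite{MMR}, Casini~\cite{Cas} resolved both difficulties by subtracting the vacuum entropy. Blanco and Casini~\cite[Eqs.~(22), (23)]{BC} then considered the regions
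\[
A = \{x < -L\} \enspace, \qquad C = \{-L < x < 0\} \enspace, \qquad B = \{x > 0\} \enspace,
\]
where~$x$ is one space coordinate. With~$H$ denoting the Hamiltonian, they derived an inequality for regularized entropies that reads, in bits,
\begin{equation}
\label{eq-bc}
\frac12 \rI(R:C\,|\,B) \quad \le \quad \frac{\pi}{\ln 2} \, L \, \langle H \rangle \enspace.
\end{equation}
Later work gave rigorous bounds on the relative entropy of localized and approximately localized states~\cite{Lon24,HL}, and bounds on accessible information and channel capacities~\cite{Bou,HW}.

These results limit what can be stored in a region or read from it. They do not say that the \emph{contents\/} of the region can be written onto~$\Order(EL)$ qubits. Hayden and Wang~\cite{HW} point out that the vacuum subtraction obscures this meaning of entropy, and suggest in a footnote that a task such as state merging might restore it. Eq.~\eqref{eq-bc} points to redistribution as the right task, but only at the level of a rate over many copies of the field. The one-shot protocols in refs.~\cite{BCT,ADJ,AJW18,ABJNT} concern finite-dimensional registers. Their costs are given by smooth entropies, to which Eq.~\eqref{eq-bc} does not directly apply.

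Our starting point is the protocol of Anshu, Bab Hadiashar, Jain, Nayak, and Touchette~\cite{ABJNT}. It rests on the fact that embezzlement~\cite{vDH} redistributes a quantum Markov chain for free, however large~$C$ is, and it pays only for the deviation from such a chain. A field in its vacuum is a Markov chain, since~$R$ is trivial. Moreover, the field is its own embezzler~\cite{vLSWW}. We may therefore ask for a protocol that pays only for the energy above the vacuum.

We construct such a protocol. Alice and Bob may apply arbitrary unitary operators in the half-spaces~$x<0$ and~$x>0$, respectively, and exchange qubits. Handing over the slab means translating the state by~$L$, so that the half-space of Bob contains~$CB$ and that of Alice contains~$A$. We make three assumptions, stated formally in Section~\ref{sec-fields}: (F1)~energy is positive; (F2)~signals do not travel faster than light; and (F3)~the half-space algebras are hyperfinite factors of type~$\mathrm{III}_1$, each the commutant of the other. Let~$\cH_E$ be the spectral subspace of~$H$ for the interval~$[0,E]$.

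\begin{theorem}
\label{thm-slab}
Assume (F1)--(F3). Let~$E, L \ge 0$ and~$\epsilon \in (0,1)$, and let~$\cS$ be any finite-dimensional subspace of~$\cH_E$. There is an interactive protocol, with no additional shared entanglement, that redistributes the slab of width~$L$ with error~$\epsilon$ for every state of the field supported on~$\cS$. Its total communication in qubits is at most
\[
\frac{\pi}{\ln 2} \, EL \;+\; \Order\!\left( \sqrt{EL \log \frac{2}{\epsilon}} + \log^2 \frac{2}{\epsilon} \right) \enspace.
\]
The implied constant is absolute. In particular, it depends neither on the theory nor on~$\cS$.
\end{theorem}

The states need not be localized, and may be entangled with~$R$ in any way. The subspace~$\cS$ may have dimension far larger than~$2^{EL}$. The local operations depend on~$\cS$, and as is usual for this task, we do not charge for them. Bob speaks only within the lower order term. If the state is known and its energy is concentrated, a single message from Alice achieves the same leading term (Theorem~\ref{thm-oneway}).

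The method also applies to the dynamics of the field.

\begin{theorem}
\label{thm-time}
Under the hypotheses of Theorem~\ref{thm-slab}, and for any~$t \ge 0$, Alice and Bob can implement~$e^{-\ri t H}$ on~$\cS$ with error~$\epsilon$. Each of them sends at most
$\frac{\pi}{\ln 2} Et + \Order\big( \sqrt{Et \log (2/\epsilon)} + \log^2 (2/\epsilon) \big)$ qubits.
\end{theorem}

This is a simulation form of the second proposal of Bekenstein: the entire interaction across an infinite plane can be replaced by~$\Order(Et)$ qubits, up to the error term. In two or more space dimensions, neither leading term can be improved for any individual theory satisfying the usual axioms for a local, Poincar\'e covariant vacuum sector. We list these axioms as~(F4) in Section~\ref{sec-fields}.

\begin{theorem}
\label{thm-opt}
Assume (F1)--(F4), so that space has dimension at least two. Fix~$L > 0$ and~$\epsilon \in (0,1)$. Let~$Q(E)$ be the number of qubits Alice needs to send to redistribute the slab with error~$\epsilon$, in the worst case over finite-dimensional~$\cS \subseteq \cH_E$. Then
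\[
\lim_{E \to \infty} \frac{Q(E)}{EL} \quad = \quad \frac{\pi}{\ln 2} \enspace.
\]
This holds even if shared entanglement and messages from Bob are free. For the evolution~$e^{-\ri tH}$ with~$t>0$, the same limit holds for each party, with~$t$ in place of~$L$.
\end{theorem}

As far as we know, no one-shot bound in terms of energy and width alone, with any constant, was previously known for these tasks.

\subsection{Techniques}

The transfer of~$C$ in a Markov state can be carried out in either causal order. Alice can send~$C$ to Bob. Alternatively, Bob can regenerate~$C$ from~$B$ and send the environment of the recovery map to Alice. We regard this as the reason the transfer is free, and use a quantitative form of it. Suppose an operator can be realized with an unbounded message from Alice to Bob, and also, after division by~$K$, with an unbounded message from Bob to Alice. Then it can be realized with about~$\log K$ qubits and an entangled catalyst (Lemma~\ref{lem-round}). The two hypotheses are bounds on Haagerup tensor norms, whose relation to one-way communication is due to Cooney, Junge, Palazuelos, and P\'erez-Garc\'ia~\cite{CJPP}. The lemma adapts the arguments behind the operator space Grothendieck inequality of Pisier and Shlyakhtenko~\cite{PS} and Haagerup and Musat~\cite{HM}, which Regev and Vidick~\cite{RV} recast in terms of embezzlement.

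The main observation is that \emph{positivity of energy reverses the direction of communication}. The spacelike translations to the right of proper length~$L$ form a hyperbola, parametrized by the rapidity~$r$. By causality, each of them needs communication only from Alice to Bob. By positivity of energy, they are bounded and analytic in the strip~$-\pi \le \im r \le 0$, and on its lower edge they become translations to the left. This is the continuation familiar from the theorems of Bisognano and Wichmann~\cite{BW} and Borchers~\cite{Bor}. So a superposition of translations to the right \emph{equals\/} a superposition of translations to the left. At energy~$E$, the terms add in phase when the coefficients oscillate like~$e^{\ri ELr}$. Moving the contour then multiplies the coefficients by~$K = e^{\pi EL}$, which is the source of the constant.

No single frequency suits all energies in~$[0,E]$. For arbitrary states we therefore let the parties miss their target. Alice prepares a narrow wave packet in~$r$, and Bob samples it at a rate slightly above that required by the frequency~$EL$. The field is translated to a random point of the hyperbola near the target, and Bob learns which point. He reports it to Alice. The remaining displacement is a problem of the same kind with~$EL$ replaced by roughly~$\sqrt{EL}$, and the parties iterate.

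For the lower bound, we shift the same contour with the opposite frequency. This yields a test in the half-space of Bob that accepts a certain excitation, but accepts the vacuum with probability about~$e^{-2\pi EL}$. Alice can then encode a message in the transverse position of the excitation.

\subsection{Organization of the paper}

Section~\ref{sec-prelim} describes the assumptions, the communication model, and the conversion of norm bounds into protocols. Section~\ref{sec-protocol} begins with the general form of Theorems~\ref{thm-slab} and~\ref{thm-time}. We treat states of concentrated energy in Section~\ref{sec-oneway}, arbitrary states in Section~\ref{sec-general}, and optimality in Section~\ref{sec-opt}. Section~\ref{sec-outlook} lists some open questions.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Mathematical notation and background}

We write~$\log$ for the binary logarithm and~$\preceq$ for the L\"owner order, and omit tensor products with the identity. Integrals of operators are understood weakly. The purified distance between a state~$\rho$ and a unit vector~$\phi$ is~$\sqrt{1 - \bra{\phi} \rho \ket{\phi}}$. It bounds the difference in the probability of any measurement outcome. If~$\rho$ is the marginal of a unit vector~$\Psi$, this distance is at most~$\norm{\Psi - \phi \otimes \zeta}$ for any unit vector~$\zeta$.

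If the Fourier transform of~$\varphi \in L^2(\reals)$ is supported in~$[-\kappa,\kappa]$, then~$\varphi$ is entire, and the Plancherel theorem gives
\begin{equation}
\label{eq-band}
\norm{\varphi(\,\cdot - \ri\pi)}_2 \quad \le \quad e^{\pi\kappa} \, \norm{\varphi}_2 \enspace.
\end{equation}
Let~$\nu$ be the probability density proportional to~$(\sin(r/6)/r)^6$, and let~$\nu_w(r) \coloneqq w\,\nu(wr)$ for~$w>0$. The second and fourth moments of~$\nu_w$ are~$\Order(w^{-2})$ and~$\Order(w^{-4})$. This density is the square of a real function with frequencies in~$[-w/2,w/2]$. Hence for~$\lambda \in \reals$, the kernel~$\mu_{\lambda,w}(r) \coloneqq e^{\ri\lambda r} \nu_w(r)$ satisfies
\begin{equation}
\label{eq-kernel}
\int |\mu_{\lambda,w}(r)| \dd r \; = \; 1 \enspace, \qquad
\int |\mu_{\lambda,w}(r - \ri\pi)| \dd r \; \le \; e^{\pi(\lambda + w)} \enspace.
\end{equation}

\subsection{Quantum fields}
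\label{sec-fields}

The field has a separable Hilbert space~$\cH$. The operators available to Alice and Bob form von Neumann algebras~$\cA$ and~$\cB$ on~$\cH$. Let~$P$ be the momentum in the direction~$x$. Our protocols use only the following properties.
\begin{enumerate}
\item[(F1)] $H$ and~$P$ are self-adjoint, their spectral projections commute, and~$|P| \preceq H$.
\item[(F2)] If~$x \ge |t|$ and~$W = e^{-\ri tH - \ri xP}$, then~$W \cB\, W^\dagger \subseteq \cB$.
\item[(F3)] $\cB$ is a hyperfinite factor of type~$\mathrm{III}_1$, with a cyclic and separating vector~$\Omega$, and~$\cA$ is its commutant.
\end{enumerate}
Property~(F3) is the standard situation for the observables of a relativistic field. The commutant property is wedge duality~\cite{BW}. The type follows from uniqueness of the vacuum~\cite{Dri,Lon79}, and hyperfiniteness from the split property~\cite{BDF}. It holds, for example, for any finite number of free massive scalar fields.

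The lower bound also uses the usual framework of local quantum physics~\cite{Haag}.
\begin{enumerate}
\item[(F4)] Space has dimension at least two. Each bounded open region of spacetime has a von Neumann algebra, whose elements we call \emph{local}. These algebras increase with the region, commute at spacelike separation, and jointly act irreducibly. They are covariant under a continuous unitary representation of the proper orthochronous Poincar\'e group, in which~$H$ and~$P$ generate the translations in~$t$ and~$x$. The unit vector~$\Omega$ is invariant and spans the kernel of~$H$. The algebras~$\cA$ and~$\cB$ are generated by the local operators in the wedges~$x < -|t|$ and~$x > |t|$.
\end{enumerate}
All these assumptions are preserved by the \emph{mirror symmetry\/} that exchanges~$\cA$ with~$\cB$ and~$P$ with~$-P$. For~(F2), this follows by taking commutants.

We work in light-cone coordinates. Let~$P_\pm \coloneqq (H \pm P)/2 \succeq 0$. For~$z = (z_1,z_2) \in \reals^2$ and~$r \in \reals$, define
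\[
W(z) \coloneqq e^{-\ri z_1 P_+ + \ri z_2 P_-} \enspace, \qquad
G(z) \coloneqq z_1 P_+ + z_2 P_- \enspace, \qquad
z[r] \coloneqq (e^r z_1, e^{-r} z_2) \enspace.
\]
Then~$e^{-\ri tH - \ri xP} = W(x+t, x-t)$, and~(F2) applies to~$W(z)$ whenever~$z \ge 0$. Inequalities between vectors are coordinate-wise. We write~$z = z^+ - z^-$ for the decomposition into positive and negative parts, and~$|z| \coloneqq z^+ + z^-$.

The first lemma collects the consequences of the classification of factors that we need.

\begin{lemma}
\label{lem-chain}
Under~(F3), we may identify~$\cH$ with an infinite tensor product $\bigotimes_{n \ge 1} (\complex^{d_n} \otimes \complex^{d_n}, \theta_n)$ of bipartite \emph{sites}, with unit reference vectors~$\theta_n$, such that
\begin{enumerate}
\item operators on the left half of a site are in~$\cA$, and those on the right half are in~$\cB$;
\item for every~$d \ge 2$, every unit vector in~$\complex^d \otimes \complex^d$ is the limit of a subsequence of~$(\theta_n)$.
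\end{enumerate}
\end{lemma}

\begin{proof}
For each~$d \ge 2$, take a countable dense set of unit vectors of full Schmidt rank, and let~$(\theta_n)$ list each of these vectors infinitely often. The right halves of the sites generate a hyperfinite factor for which~$\bigotimes_n \theta_n$ is cyclic and separating. Its asymptotic ratio set is~$[0,\infty)$~\cite{AW}, so it has type~$\mathrm{III}_1$. Up to isomorphism there is only one such factor on a separable space~\cite{Con,Haa}, so it is isomorphic to~$\cB$. An isomorphism between von Neumann algebras with cyclic and separating vectors is implemented by a unitary operator~\cite[Theorem~7.2.9]{KR}. Operators on the left halves then commute with~$\cB$, and so lie in~$\cA$.
\end{proof}

Let~$\cK_A \otimes \cK_B$ be the space of the first~$n$ sites. Let~$V_n : \cK_A \otimes \cK_B \to \cH$ be the isometry that appends~$\bigotimes_{l>n} \theta_l$. The projections~$V_n V_n^\dagger$ converge strongly to the identity.

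The second lemma expresses positivity of energy in the form we use.

\begin{lemma}[Reversal]
\label{lem-reverse}
Let~$z \ge 0$. Let~$\mu$ be holomorphic near the strip~$-\pi \le \im r \le 0$, and decay at least as fast as~$|r|^{-2}$ in the strip. Then
\[
\int_\reals \mu(r) \, W(z[r]) \dd r \quad = \quad \int_\reals \mu(r - \ri\pi) \, W(z[r])^\dagger \dd r \enspace.
\]
\end{lemma}

\begin{proof}
By the spectral theorem, we may replace~$W(z[r])$ by~$f(r) \coloneqq \exp(-\ri\alpha e^r + \ri\beta e^{-r})$ with~$\alpha,\beta \ge 0$. This function is entire, and for real~$s,y$,
\begin{equation}
\label{eq-modulus}
|f(s + \ri y)| \quad = \quad \exp\big( (\alpha e^s + \beta e^{-s}) \sin y \big) \enspace.
\end{equation}
So~$|f| \le 1$ in the strip. Also~$f(s - \ri\pi) = \overline{f(s)}$. The identity follows from the Cauchy theorem.
\end{proof}

\subsection{Quantum state redistribution}
\label{sec-model}

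A \emph{protocol\/} uses finitely many finite-dimensional ancillary registers, each held by Alice or by Bob. In a move, Alice applies a unitary operator from the tensor product of~$\cA$ with the operators on her registers, and may then send some registers to Bob. Bob moves similarly, using~$\cB$. The schedule of moves is fixed. Sending a register of dimension~$d$ costs~$\log d$ qubits. The ancillas start in the state~$\ket{0}$. In an \emph{entanglement-assisted\/} protocol, they may start in any fixed joint state.

The protocol \emph{implements~$W(z)$ with error~$\epsilon$\/} on a unit vector~$\psi \in \cH^R \otimes \cH$ if its output, with the ancillas discarded, is within purified distance~$\epsilon$ of~$W(z)\psi$. It does so on a subspace~$\cS$ if this holds for every reference~$R$ and every unit~$\psi \in \cH^R \otimes \cS$.

To \emph{redistribute the slab\/} is to implement~$W \coloneqq e^{-\ri LP}$. Indeed, $W^\dagger \cB\, W$ and~$W^\dagger \cA\, W$ are the algebras of the regions~$CB$ and~$A$. So the state~$W\psi$ divided at~$x=0$ is the state~$\psi$ divided at~$x=-L$, up to a fixed relabelling of the system of each party. This formulation does not require the slab to be a tensor factor of~$\cH$.

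The following bound is due to Nayak and Salzman~\cite{NS} for finite-dimensional systems. We give a proof that covers our setting.

\begin{lemma}
\label{lem-count}
Suppose the field starts in one of~$N$ equally likely states that agree on~$\cB$. After an entanglement-assisted protocol in which Alice sends~$q$ qubits, Bob identifies the state with probability at most~$4^q/N$.
\end{lemma}

\begin{proof}
Let~$\omega_j$ be the current state on the algebra of Bob, including his registers, for the $j$-th input. We show that there is a state~$\varsigma$ with~$\omega_j \le 4^{q'} \varsigma$ for all~$j$, where~$q'$ is the number of qubits he has received. This holds initially. It is preserved by the unitary operators of either party, and when Bob gives up a register. Suppose he receives a register~$M$ of dimension~$d$. For a positive element~$Z$ of his enlarged algebra, summing the conjugates of~$Z$ by the~$d^2$ Heisenberg-Weyl operators gives~$Z \preceq d \trace_M (Z)$. Hence~$\omega_j(Z) \le 4^{q'} d^2 \, (\varsigma \otimes \id/d)(Z)$, as required. Finally, a measurement~$(\Pi_j)$ satisfies~$\sum_j \omega_j(\Pi_j) \le 4^q$.
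\end{proof}

\subsection{Operators that factor in both directions}
\label{sec-norms}

Let~$T : \cK_A \otimes \cK_B \to \cK_A' \otimes \cK_B'$ be an operator between finite-dimensional spaces. Its two Haagerup norms are
\[
\fnorm{T} \coloneqq \inf \Big\| \sum_i a_i^\dagger a_i \Big\|^{\frac12} \Big\| \sum_i b_i b_i^\dagger \Big\|^{\frac12} \enspace, \qquad
\bnorm{T} \coloneqq \inf \Big\| \sum_i a_i a_i^\dagger \Big\|^{\frac12} \Big\| \sum_i b_i^\dagger b_i \Big\|^{\frac12} \enspace,
\]
where the infima are over finite decompositions~$T = \sum_i a_i \otimes b_i$. The index~$i$ plays the role of a message sent in the direction of the arrow. Rescaling and concatenating decompositions proves the triangle inequality. We have~$\bnorm{T} = \fnorm{T^\dagger}$, and~$\norm{T} \le \fnorm{T}$ by the Cauchy-Schwarz inequality.

Mixing the~$a_i$ by a unitary matrix, and the~$b_i$ by its complex conjugate, changes neither~$T$ nor any of the four sums. If either family is linearly dependent, such a mixing makes one term vanish, and we may drop it. So it suffices to consider linearly independent families, and the infima are attained by compactness.

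The simultaneous decomposition in the next proof, and the pattern of second moments used after it, come from the work on the Grothendieck inequality~\cite{PS,HM,RV}. Spreading the operator over many copies of a shared state is in the spirit of convex splitting~\cite{ADJ}.

\begin{lemma}
\label{lem-round}
Suppose~$\fnorm{T} \le 1$ and~$\bnorm{T} \le K$, with~$K \ge 1$. Let~$\delta > 0$, and let~$M$ be a register of dimension~$d \ge 12K/\delta^2$. There are registers~$D, D'$ of equal finite dimension, a unit vector~$\theta^{DD'}$, and contractions
\[
X : \cK_A \otimes \cH^{D} \to \cK_A' \otimes \cH^{DM} \enspace, \qquad
Y : \cK_B \otimes \cH^{D'M} \to \cK_B' \otimes \cH^{D'}
\]
such that~$\norm{ \bra{\theta} YX \ket{\theta} - T } \le \delta$.
\end{lemma}

\begin{proof}
Take decompositions~$\sum_i a_i \otimes b_i$ and~$\sum_k a'_k \otimes b'_k$ with linearly independent families that attain the two norms, each scaled so that its two factors are equal. There is an invertible matrix~$F$ with~$a'_k = \sum_i F_{ki} a_i$ and~$b_i = \sum_k F_{ki} b'_k$. By the singular value decomposition and unitary mixing, we may take~$F$ to be diagonal with entries~$\sqrt{t_i} > 0$. Thus~$\sum_i t_i a_i a_i^\dagger \preceq K$ and~$\sum_i t_i^{-1} b_i^\dagger b_i \preceq K$. We add terms with~$b_i = 0$ and~$t_i$ small, and terms with~$a_i = 0$ and~$t_i$ large, so that
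\begin{equation}
\label{eq-four}
\sum_i a_i^\dagger a_i = \id \enspace, \quad \sum_i b_i b_i^\dagger = \id \enspace, \quad
\sum_i t_i \, a_i a_i^\dagger \preceq 2K \enspace, \quad \sum_i t_i^{-1} b_i^\dagger b_i \preceq 2K \enspace.
\end{equation}

Let the index~$i$ start at~$1$. Consider the unit vector~$\sqrt{p_0}\,\ket{00} + \sum_i \sqrt{p_i}\,\ket{ii}$ with~$p_i = t_i p_0$. Let~$c_i \coloneqq p_0^{-1/2} \ket{i}\bra{0}$ act on its left half and~$e_i \coloneqq p_i^{-1/2} \ket{i}\bra{0}$ on its right half. These operators have mean zero, $\langle c_i c_j \rangle = \langle e_i e_j \rangle = 0$, and
\begin{equation}
\label{eq-moments}
\langle c_i^\dagger c_j \rangle = \langle e_i e_j^\dagger \rangle = \langle c_i \otimes e_j \rangle = \delta_{ij} \enspace, \qquad
\langle c_i c_j^\dagger \rangle = t_i \delta_{ij} \enspace, \qquad
\langle e_i^\dagger e_j \rangle = t_i^{-1} \delta_{ij} \enspace.
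\end{equation}
Call~$n$ copies of this vector a block, and replace each operator by~$n^{-1/2}$ times its sum over the block. This preserves Eq.~\eqref{eq-moments}. In a fourth moment, any term in which some copy occurs exactly once vanishes. So as~$n \to \infty$,
\begin{equation}
\label{eq-wick}
\langle c_i^\dagger c_j c_k^\dagger c_l \rangle \quad \longrightarrow \quad \delta_{ij}\delta_{kl} + t_j \, \delta_{il}\delta_{jk} \enspace.
\end{equation}

Let~$\theta$ consist of~$d$ blocks, and write~$\Ex[\,\cdot\,]$ for the partial expectation~$\bra{\theta} \cdot \ket{\theta}$. Let~$X_m \coloneqq \sum_i a_i \otimes c_i$ and~$Y_m \coloneqq \sum_i b_i \otimes e_i$, with~$c_i, e_i$ acting on block~$m$. Define
\[
\widetilde X \coloneqq \frac{1}{\sqrt d} \sum_{m=1}^d X_m \otimes \ket{m}^M \enspace, \qquad
\widetilde Y \coloneqq \frac{1}{\sqrt d} \sum_{m=1}^d Y_m \otimes \bra{m}^M \enspace.
\]
Then~$\Ex[\widetilde Y \widetilde X] = T$ and~$\Ex[X_m^\dagger X_m] = \id$. By Eqs.~\eqref{eq-four} and~\eqref{eq-wick},
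\[
\Ex\big[ (X_m^\dagger X_m - \id)^2 \big] \quad \longrightarrow \quad \sum_i a_i^\dagger \Big( \sum_j t_j a_j a_j^\dagger \Big) a_i \quad \preceq \quad 2K \enspace.
\]
The operator~$\widetilde X^\dagger \widetilde X - \id$ is the average of the operators~$X_m^\dagger X_m - \id$. The cross terms in its square have partial expectation zero, since~$\theta$ is a product over blocks. For large~$n$, we get~$\Ex[(\widetilde X^\dagger \widetilde X - \id)^2] \preceq 3K/d \le \delta^2/4$.

Let~$\widetilde X = X |\widetilde X|$ be the polar decomposition. We have~$(s-1)^2 \le (s^2-1)^2$ for~$s \ge 0$. So for any unit vector~$v = \xi \otimes \theta$,
\[
\norm{(\widetilde X - X) v} \quad \le \quad \norm{(|\widetilde X| - \id) v} \quad \le \quad \delta/2 \enspace.
\]
The same argument with~$(b_i^\dagger, e_i^\dagger, t_i^{-1})$ in place of~$(a_i,c_i,t_i)$ gives a contraction~$Y$ with $\norm{(\widetilde Y - Y)^\dagger v'} \le \delta/2$ for every unit vector~$v' = \xi' \otimes \theta$. Since~$\norm{\widetilde X v} = 1$, we obtain $|\langle \widetilde Y^\dagger v', \widetilde X v \rangle - \langle Y^\dagger v', X v \rangle| \le \delta$, which is the required bound.
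\end{proof}

Causality bounds these norms for translations. The argument is a version of the fact that semicausal operations can be realized with one-way communication~\cite{ESW}.

\begin{lemma}
\label{lem-causal}
For~$z \ge 0$ and every~$n$, we have $\fnorm{V_n^\dagger W(z) V_n} \le 1$ and~$\bnorm{V_n^\dagger W(z)^\dagger V_n} \le 1$.
\end{lemma}

\begin{proof}
Let~$W \coloneqq W(z)$, and let~$\cA_n, \cB_n$ be the matrix algebras of the left and right halves of the first~$n$ sites. By~(F2), $\cA_n$ commutes with~$W \cB_n W^\dagger$. So~$\cH \cong \cK_A \otimes \cC \otimes \cK_B$ for some space~$\cC$, with these two algebras acting on the outer factors. The isometry~$V_n$ intertwines the actions of operators on~$\cK_A$, and~$WV_n$ those of operators on~$\cK_B$. Therefore~$V_n = \id \otimes v_B$ and~$W V_n = v_A \otimes \id$, for isometries~$v_A : \cK_A \to \cK_A \otimes \cC$ and~$v_B : \cK_B \to \cC \otimes \cK_B$. Only a finite-dimensional subspace of~$\cC$ is involved. With~$(\ket{i})$ an orthonormal basis of it, set~$a_i \coloneqq \bra{i} v_A$ and~$b_i \coloneqq v_B^\dagger \ket{i}$. Then~$V_n^\dagger W V_n = \sum_i a_i \otimes b_i$, and~$\sum_i a_i^\dagger a_i$ and~$\sum_i b_i b_i^\dagger$ are identities. The second bound follows by taking adjoints.
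\end{proof}

We now run Lemma~\ref{lem-round} on the field, with a far site as the catalyst. Let~$J$ be a finite-dimensional register of Bob. We say that a bounded operator~$T : \cH \to \cH \otimes \cH^J$ is \emph{$K$-reversible\/} if~$\fnorm{V_n^\dagger T V_n} \le 1$ and~$\bnorm{V_n^\dagger T V_n} \le K$ for all~$n$. Such an operator is a contraction.

\begin{proposition}
\label{prop-field}
Let~$T$ be $K$-reversible with~$K \ge 1$, let~$S : \cH \to \cH \otimes \cH^J$ be an isometry, and let~$\delta \in (0,1)$. Suppose~$\re \langle S\xi, T\xi \rangle \ge 1 - \delta^2/4$ for all~$\xi$ in a compact set~$\cX$ of unit vectors in~$\cH^R \otimes \cH$. Then there is a protocol whose only message, from Alice to Bob, has at most~$\log K + 4\log(1/\delta) + \Order(1)$ qubits, and whose output on any~$\xi \in \cX$ is within norm distance~$\delta$ of~$S\xi \otimes \ket{0}$.
\end{proposition}

\begin{proof}
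Let~$\eta \coloneqq \delta^2/4$. By compactness, there is an~$n$ such that~$V_n V_n^\dagger$ moves~$\xi$ and~$S\xi$ by at most~$\eta/8$, for all~$\xi \in \cX$. Apply Lemma~\ref{lem-round} to~$V_n^\dagger T V_n$ with accuracy~$\eta/4$ and~$d = \lceil 192K/\eta^2 \rceil$, to get~$X,Y,\theta$. By Lemma~\ref{lem-chain}, some site~$l > n$ has~$\norm{\theta_l - \theta} \le \eta/8$. We use the halves of this site as~$D$ and~$D'$. Then~$Z \coloneqq YX$ is a contraction from~$\cH$ to~$\cH \otimes \cH^J$, and~$\norm{V_n^\dagger (Z - T) V_n} \le \eta/2$. As~$\norm{Z-T} \le 2$, it follows that~$|\langle S\xi, (Z-T)\xi \rangle| \le \eta$. Hence~$\re \langle S\xi, Z\xi \rangle \ge 1 - 2\eta$.

A contraction on a finite-dimensional space is the block~$\bra{0} U \ket{0}$ of a unitary operator~$U$ on that space and one more qubit. Alice applies such a dilation of~$X \bra{0}^M$ and sends~$M$. Bob applies such a dilation of~$\ket{0}^M Y \bra{0}^J$. The component of the output in which~$M$ and the two extra qubits are in state~$\ket{0}$ is~$Z\xi$. So the squared distance of the output from~$S\xi \otimes \ket{0}$ is at most~$4\eta = \delta^2$.
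\end{proof}

\section{The new protocol}
\label{sec-protocol}

The following theorem covers every translation in the~$(t,x)$ plane.

\begin{theorem}
\label{thm-main}
Assume (F1)--(F3). Let~$z \in \reals^2$, $\Lambda_A, \Lambda_B \ge 0$ and~$\epsilon \in (0,1)$. Let~$\cG$ be the joint spectral subspace on which~$G(z^+) \le \Lambda_A$ and~$G(z^-) \le \Lambda_B$. For every finite-dimensional~$\cS \subseteq \cG$, there is a protocol without entanglement assistance that implements~$W(z)$ on~$\cS$ with error~$\epsilon$. With~$\Lambda \coloneqq \Lambda_A + \Lambda_B$ and~$\ell \coloneqq \log(2/\epsilon)$, Alice and Bob send at most
\[
\frac{\pi}{\ln 2} \Lambda_A + \Order\big( \sqrt{\Lambda\ell} + \ell^2 \big)
\qquad \text{and} \qquad
\frac{\pi}{\ln 2} \Lambda_B + \Order\big( \sqrt{\Lambda\ell} + \ell^2 \big)
\]
qubits, respectively. The implied constants are absolute.
\end{theorem}

For~$\cS \subseteq \cH_E$, we may take~$\Lambda_A = E \max\{z_1,z_2,0\}$ and~$\Lambda_B = E \max\{-z_1,-z_2,0\}$. The choices~$z = (L,L)$ and~$z = (t,-t)$ give Theorems~\ref{thm-slab} and~\ref{thm-time}.

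We first explain the role of Lemma~\ref{lem-reverse} in a simpler case, in which the state is known and one message suffices.

\subsection{States with concentrated energy}
\label{sec-oneway}

\begin{theorem}
\label{thm-oneway}
Assume (F1)--(F3). Let~$\psi \in \cH^R \otimes \cH$ be a unit vector whose energy has finite mean~$\bar E$ and standard deviation~$\Delta$. For any~$\epsilon \in (0,1)$, the slab of width~$L$ can be redistributed in the state~$\psi$ with error~$\epsilon$, using a single message from Alice of length at most
\[
\frac{\pi}{\ln 2} \, \bar E L \;+\; \Order\!\left( \frac{L\Delta}{\epsilon} + \sqrt{\frac{1 + \bar E L}{\epsilon}} \right) \enspace.
\]
\end{theorem}

\begin{proof}
Let~$z \coloneqq (L,L)$, $\lambda \coloneqq \bar E L$, and~$T \coloneqq \int \mu_{\lambda,w}(r) W(z[r]) \dd r$ for some~$w \ge 1$. By Lemma~\ref{lem-causal} and Eq.~\eqref{eq-kernel}, $\fnorm{V_n^\dagger T V_n} \le 1$. Rewriting~$T$ by Lemma~\ref{lem-reverse} similarly gives~$\bnorm{V_n^\dagger T V_n} \le e^{\pi(\lambda+w)}$. So~$T$ is $e^{\pi(\lambda + w)}$-reversible.

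We have~$e^{\ri\lambda r} W(z)^\dagger W(z[r]) = e^{\ri\Theta}$, where~$\Theta \coloneqq \lambda r - LH \sinh r - LP(\cosh r - 1)$. For~$|r| \le 1$, property~(F1) gives~$|\Theta| \preceq L |H - \bar E| |r| + LH r^2$. Using~$1 - \cos\Theta \preceq \Theta^2/2$ for these~$r$, and~$1 - \cos\Theta \preceq 2r^4$ for the others, we get
\[
1 - \re \langle W(z)\psi, T\psi \rangle \quad \le \quad \int \nu_w(r) \Big( L^2\Delta^2 r^2 + (\lambda^2 + L^2\Delta^2 + 2)\, r^4 \Big) \dd r \enspace.
\]
This is at most~$\epsilon^2/4$ when~$w$ is a large enough constant times~$L\Delta/\epsilon + \sqrt{(1+\lambda)/\epsilon}$. The theorem follows from Proposition~\ref{prop-field} with~$J$ trivial, $S = W(z)$ and~$\cX = \{\psi\}$.
\end{proof}

\subsection{The protocol for arbitrary states}
\label{sec-general}

When the energy is spread over~$[0,E]$, the term~$L\Delta/\epsilon$ dominates the cost above. We avoid it by asking only for a translation to a known point near the target.

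\begin{proposition}
\label{prop-step}
Let~$y \in \reals^2$ with~$y \ge 0$, and let~$\lambda \ge 0$, $\sigma \in (0,1/4]$ and~$\delta \in (0,1)$. There are finitely many numbers~$r_j \in [-\sigma,\sigma]$ and a unit vector~$(\gamma_j)$, depending only on~$\lambda,\sigma,\delta$, with the following property. For every finite-dimensional subspace~$\cS$ of the spectral subspace~$G(y) \le \lambda$, some protocol maps each unit vector~$\xi \in \cS$ to within norm distance~$\delta$ of
\[
\sum_j \gamma_j \; W(y[r_j]) \, \xi \otimes \ket{j}^{J'} \ket{j}^{J} \otimes \ket{0} \enspace,
\]
with~$J'$ held by Alice and~$J$ by Bob. Writing~$b \coloneqq \sigma\lambda + \sigma^{-1} \log(2/\delta)$, Alice sends at most~$\frac{\pi}{\ln 2} \lambda + \Order(b)$ qubits and Bob sends~$\Order(b)$.
\end{proposition}

\begin{proof}
Let~$m \ge 2$ be an integer, to be fixed below. Define the wave packet
\[
g(r) \quad \coloneqq \quad c \, (1 + \ri r/\sigma)^{-m} \enspace,
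\]
where~$c>0$ is such that~$\norm{g}_2 = 1$. Since~$(1 + r^2/\sigma^2)^{-m} \ge e^{-mr^2/\sigma^2}$, we have~$c^2 \le \sqrt{m}/\sigma$. The only pole of~$g$ is at~$\ri\sigma$, and~$|g|$ decreases as we move down from the real axis. Set
\[
\kappa \coloneqq \lambda e^{2\sigma} + \frac{3m}{\sigma} \enspace, \qquad h \coloneqq \frac{\pi}{\kappa} \enspace, \qquad r_j \coloneqq jh \enspace, \qquad
\varphi_j(r) \coloneqq \sqrt{h} \; \frac{\sin \kappa (r - r_j)}{\pi (r - r_j)} \enspace.
\]
The functions~$\varphi_j$, for integer~$j$, are orthonormal and have frequencies in~$[-\kappa,\kappa]$. The basis of register~$J$ is indexed by the integers~$j$ with~$|r_j| \le \sigma$, and sums over~$j$ have this range unless stated otherwise. As~$h \le \sigma$, we have~$|J| \le 3\sigma/h \le \sigma\kappa$. Define
\[
T \quad \coloneqq \quad \sum_j \Big( \int \varphi_j(r) \, g(r) \, W(y[r]) \dd r \Big) \otimes \ket{j}^J \enspace.
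\]

\textbf{(1) The forward norm.} The function~$F(r) \coloneqq V_n^\dagger W(y[r]) V_n$ is continuous, and~$\fnorm{F(r)} \le 1$ by Lemma~\ref{lem-causal}. By dominated convergence, it suffices to treat a step function in place of~$F$. Suppose it vanishes outside finitely many disjoint intervals~$I_k$, and on~$I_k$ equals~$\sum_i a_{ki} \otimes b_{ki}$ with~$\sum_i a_{ki}^\dagger a_{ki} \preceq \id$ and~$\sum_i b_{ki} b_{ki}^\dagger \preceq \id$. Write the restriction of~$g$ to~$I_k$ as~$s_k g_k$, with~$s_k \ge 0$ and~$\norm{g_k}_2 = 1$. Let~$\Phi : L^2(\reals) \to \cH^J$ be the contraction~$f \mapsto \sum_j (\int \varphi_j f) \ket{j}$. The operator in question is
\[
\sum_{k,i} \; (s_k \, a_{ki}) \otimes \big( b_{ki} \otimes \ket{\Phi g_k} \big) \enspace.
\]
We have~$\sum_k s_k^2 \le 1$. Since the~$g_k$ are orthonormal, $\sum_k \ket{\Phi g_k}\bra{\Phi g_k} \preceq \id$. Therefore~$\fnorm{V_n^\dagger T V_n} \le 1$.

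\textbf{(2) The backward norm.} We apply Lemma~\ref{lem-reverse} to each function~$\varphi_j g$, and then Lemma~\ref{lem-causal}, the Cauchy-Schwarz inequality and Eq.~\eqref{eq-band}:
\[
\bnorm{V_n^\dagger T V_n} \quad \le \quad \sum_j \norm{\varphi_j(\,\cdot - \ri\pi)}_2 \; \norm{g(\,\cdot - \ri\pi)}_2 \quad \le \quad |J| \, e^{\pi\kappa} \enspace.
\]

\textbf{(3) The action of~$T$.} On the spectral subspace~$G(y) \le \lambda$, the operator~$T$ samples the hyperbola at the points~$r_j$. This is the content of the following claim, whose proof is deferred to the end of this subsection.

\begin{claim}
\label{claim-sample}
Let~$\widetilde\gamma_j \coloneqq \sqrt{h}\, g(r_j)$. Then~$\norm{\widetilde\gamma}^2 \ge 1 - 2\pi\sqrt{m}\; 2^{-m}$. Moreover, let~$f(r) = \exp(-\ri\alpha e^r + \ri\beta e^{-r})$ with~$\alpha,\beta \ge 0$ and~$\alpha + \beta \le \lambda$. If~$|r_j| \le \sigma$, then
\[
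\Big| \int \varphi_j \, g f \dd r - \widetilde\gamma_j f(r_j) \Big| \quad \le \quad 5c \sqrt{h} \; e^{-m/2} \enspace.
\]
\end{claim}

Let~$\gamma \coloneqq \widetilde\gamma / \norm{\widetilde\gamma}$, and let~$S$ be the isometry~$\sum_j \gamma_j W(y[r_j]) \otimes \ket{j}^J$. By the claim and the spectral theorem, every unit vector~$\xi \in \cS$ satisfies
\[
\big\| T\xi - \norm{\widetilde\gamma} \, S\xi \big\|^2 \quad \le \quad 25 \, |J| \, h \, c^2 e^{-m} \quad \le \quad 75 \sqrt{m} \; e^{-m} \enspace.
\]
So~$\re\langle S\xi, T\xi \rangle \ge 1 - \delta^2/4$ for some~$m = \Order(\log(2/\delta))$ depending only on~$\delta$. We apply Proposition~\ref{prop-field} to the unit sphere of~$\cS$, with~$K = |J| e^{\pi\kappa}$. Bob then copies~$J$ in the standard basis into~$J'$, and sends~$J'$ to Alice. The costs are as stated, since~$\kappa = \lambda + \Order(b)$ and~$\log|J| \le \sigma\kappa = \Order(b)$.
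\end{proof}

We call this protocol a \emph{forward step\/} for~$y$. Its mirror image is a \emph{backward step\/} for~$y$. Under the same hypothesis~$G(y) \le \lambda$, a backward step applies~$W(-y[r])$ for some~$r \in [-\sigma,\sigma]$ recorded by both parties, with the costs of the two parties exchanged.

We can now prove Theorem~\ref{thm-main}. Let
\[
\sigma_0 \coloneqq \min\Big\{ \tfrac14, \sqrt{\ell/\Lambda} \Big\} \enspace, \qquad
\Lambda' \coloneqq 2\sqrt{\Lambda\ell} \enspace, \qquad
n \coloneqq \big\lceil \log(2 + 2\Lambda'/\epsilon) \big\rceil \enspace,
\]
where~$\sigma_0 = 1/4$ if~$\Lambda = 0$.

\medskip\noindent\textbf{The protocol.} Each party keeps a record of the outcomes of all steps so far, and controls every later operation on this record. At the start of a stage, the record determines the \emph{remaining displacement\/}~$y$, which initially equals~$z$. For~$i = 0,1,\dotsc,n$, stage~$i$ is as follows.
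\begin{enumerate}
\item The parties run a forward step for~$y^+$. Let~$r$ be its outcome.
\item They run a backward step for~$y^-$. Let~$r'$ be its outcome.
\item They replace~$y$ by~$y - y^+[r] + y^-[r']$.
\end{enumerate}
In stage~$0$, the parameters are~$\sigma = \sigma_0$ and~$\delta = \epsilon/8$, with~$\lambda = \Lambda_A$ for the forward step and~$\lambda = \Lambda_B$ for the backward step. In stage~$i \ge 1$, they are~$\sigma = 1/4$, $\delta = \epsilon/(8n)$ and~$\lambda = 2^{1-i}\Lambda'$ for both steps. Every step uses fresh ancillas, and is designed for the image of~$\cS$ under the translations recorded before it. The sizes of the registers depend only on~$\lambda,\sigma,\delta$, so the schedule is fixed.

\medskip\noindent\textbf{Correctness of the protocol.} A stage multiplies each coordinate of~$|y|$ by at most~$e^\sigma - 1 \le 2\sigma$. So after stage~$i$, we have~$|y| \le 2^{1-i}\sigma_0 |z|$ for every record. Since~$G(|z|) \le \Lambda$ on~$\cG$, it follows that
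\begin{equation}
\label{eq-residual}
G(|y|) \quad \le \quad 2^{-i} \Lambda' \qquad \text{on } \cG \enspace.
\end{equation}
The subspace~$\cG$ is invariant under translations. Hence the hypothesis of Proposition~\ref{prop-step} holds in every step.

Fix a unit vector~$\xi \in \cS$, and consider the ideal process in which each step produces exactly the vector in Proposition~\ref{prop-step}. Branches with different records are orthogonal. So a real step, applied to the ideal state, deviates from the ideal step by at most its parameter~$\delta$. The real steps are unitary, and these deviations add up to at most~$2(\epsilon/8) + 2n \cdot \epsilon/(8n) = \epsilon/2$.

The ideal final state is~$\sum_\tau \gamma_\tau \, W(z - y_\tau) \xi \otimes \ket{\tau}\ket{\tau}\ket{0}$. Here~$\tau$ ranges over records, $y_\tau$ is the final remaining displacement, and the amplitudes~$\gamma_\tau$ do not depend on~$\xi$. By Eq.~\eqref{eq-residual}, the restriction of~$W(-y_\tau) - \id$ to~$\cG$ has norm at most~$2^{-n}\Lambda' \le \epsilon/2$. So the real output is within~$\epsilon$ of
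\[
W(z) \xi \;\otimes\; \sum_\tau \gamma_\tau \ket{\tau}\ket{\tau}\ket{0} \enspace.
\]
This bounds the operator norm of the difference of two linear maps on~$\cS$. It therefore remains valid in the presence of a reference, and the error is at most~$\epsilon$.

\medskip\noindent\textbf{Cost of the protocol.} We have~$\sigma_0 \Lambda \le \sqrt{\Lambda\ell}$ and~$\ell/\sigma_0 \le 4\ell + \sqrt{\Lambda\ell}$. So stage~$0$ costs the two leading terms in Theorem~\ref{thm-main}, plus~$\Order(\sqrt{\Lambda\ell} + \ell)$. The other stages together cost~$\Order(\Lambda' + n\log(16n/\epsilon))$. Since~$n = \Order(\ell + \log(2+\Lambda'))$, this is~$\Order(\Lambda' + \ell^2)$. This gives the theorem, subject to Claim~\ref{claim-sample}.

We prove the claim by a contour argument of the kind used for sampling series with a multiplier~\cite{SS}.

\begin{proof}[Proof of Claim~\ref{claim-sample}]
The function~$|g(r)|^2 = c^2 (1 + r^2/\sigma^2)^{-m}$ is a power of a function with positive Fourier transform, so its own transform is positive. The Poisson summation formula then gives~$\sum_{j \in \mathbb{Z}} h |g(r_j)|^2 \ge \norm{g}_2^2 = 1$. The terms with~$|r_j| > \sigma$ contribute at most
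\[
c^2 \, 2^{1-m} \sum_{j \ne 0} \frac{h}{1 + r_j^2/\sigma^2} \quad \le \quad c^2 \, 2^{1-m} \pi\sigma \quad \le \quad 2\pi\sqrt{m} \; 2^{-m} \enspace.
\]
This proves the first statement.

For the second, write~$u \coloneqq r - r_j$. We have to show that~$\int \frac{\sin \kappa u}{\pi u} \, g f \dd r$ is within~$5c \, e^{-m/2}$ of~$g(r_j) f(r_j)$. On the set~$|r| > 2\sigma$, we have~$|u| \ge \sigma$ and~$|g(r)| \le c \, 5^{1 - m/2} \sigma^2/r^2$. So this set contributes at most~$(5/\pi) \, c \, e^{-m/2}$.

Consider the rectangle~$|\re r| \le 2\sigma$, $|\im r| \le \sigma/2$, on which~$gf$ is holomorphic. Let~$\Gamma_+$ and~$\Gamma_-$ be the upper and lower halves of its boundary, both directed from~$-2\sigma$ to~$2\sigma$. We deform the segment~$[-2\sigma,2\sigma]$ to~$\Gamma_-$, split the sine into two exponentials, and move the first across its pole at~$r_j$. This gives
\begin{equation}
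\label{eq-contour}
\int_{-2\sigma}^{2\sigma} \frac{\sin\kappa u}{\pi u} \, g f \dd r - g(r_j) f(r_j)
\quad = \quad \int_{\Gamma_+} \frac{e^{\ri\kappa u} g f}{2\pi\ri \, u} \dd r - \int_{\Gamma_-} \frac{e^{-\ri\kappa u} g f}{2\pi\ri \, u} \dd r \enspace.
\end{equation}
Let~$r = s + \ri s'$ be in the rectangle. Eq.~\eqref{eq-modulus} gives~$|f(r)| \le \exp(\lambda e^{2\sigma} |s'|)$. Also~$|1 + \ri r/\sigma| \ge (1 - |s'|/\sigma) \, |1 + \ri s/\sigma|$, so that~$|g(r)| \le |g(s)| \exp(2m|s'|/\sigma)$. By the choice of~$\kappa$, each numerator on the right of Eq.~\eqref{eq-contour} has modulus at most~$|g(s)| \exp(-m|s'|/\sigma)$ on its path. This is at most~$c \, e^{-m/2}$ on the horizontal sides, and at most~$c \, 5^{-m/2}$ on the vertical sides. The two paths have total length~$10\sigma$, and~$|u| \ge \sigma/2$ on them. So the right side has modulus at most~$(10/\pi) \, c \, e^{-m/2}$. The claim follows, as~$15/\pi < 5$.
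\end{proof}

\subsection{Asymptotic analysis and optimality}
\label{sec-opt}

In this subsection we also assume~(F4). Let~$Q^\epsilon(E,z)$ be the supremum, over finite-dimensional~$\cS \subseteq \cH_E$, of the least number of qubits sent by Alice in an entanglement-assisted protocol that implements~$W(z)$ on~$\cS$ with error~$\epsilon$.

\begin{theorem}
\label{thm-limit}
Assume (F1)--(F4). For every~$z \in \reals^2$ and~$\epsilon \in (0,1)$,
\[
\lim_{E \to \infty} \frac{Q^\epsilon(E,z)}{E} \quad = \quad \frac{\pi}{\ln 2} \, \max\{z_1, z_2, 0\} \enspace.
\]
\end{theorem}

Theorem~\ref{thm-opt} follows from this, its mirror image, and Theorem~\ref{thm-main}. To prove the lower bound, we construct many states that Bob cannot distinguish before a translation, but can distinguish after it.

Write~$\omega(Z) \coloneqq \langle \Omega, Z\Omega \rangle$ and~$\alpha_z(Z) \coloneqq W(z) Z W(z)^\dagger$. Let~$\tau_s$ translate operators by a distance~$s$ in a fixed space direction orthogonal to~$x$. It preserves~$\omega$, $\cA$ and~$\cB$, and commutes with~$\alpha_z$. For local operators~$Z_1,\dotsc,Z_k$, the translates~$\tau_{ls}(Z_l)$ commute when~$s$ is large, and they satisfy the cluster property
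\begin{equation}
\label{eq-cluster}
\lim_{s \to \infty} \; \omega\Big( \prod_{l=1}^k \tau_{ls}(Z_l) \Big) \quad = \quad \prod_{l=1}^k \omega(Z_l) \enspace.
\end{equation}
To see this, write the expectation as~$\omega(Z_1 Y_s)$ with~$Y_s \coloneqq \prod_{l \ge 2} \tau_{(l-1)s}(Z_l)$. Every weak limit point of the bounded family~$Y_s - \omega(Y_s)$ commutes with all local operators. It is thus a scalar with vacuum expectation zero. Hence~$\omega(Z_1 Y_s) - \omega(Z_1)\omega(Y_s) \to 0$, and Eq.~\eqref{eq-cluster} follows by induction.

A \emph{signal\/} is a local unitary operator~$u \in \cA$, together with a vector~$z_* \in \reals^2$, such that~$\alpha_{z_*}(u) \in \cB$ and~$u\Omega$ has finite, non-zero mean energy. We let~$p = (p_+,p_-)$ denote the mean of~$(P_+,P_-)$ in the state~$u\Omega$.

\begin{lemma}
\label{lem-signal}
For every~$z \in \reals^2$, the supremum of~$(z - z_*) \cdot p \,/\, (p_+ + p_-)$ over all signals is at least~$\max\{z_1,z_2\}$.
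\end{lemma}

\begin{proof}
By irreducibility, there is a self-adjoint local operator that is not a scalar. Average its time translates against a smooth density of small support. The result~$Z$ is local, is still not a scalar, and its time translates are differentiable in norm. We scale it so that~$\norm{Z} \le 1$. Then~$u \coloneqq e^{\ri Z}$ is not a scalar, and~$u\Omega$ is in the domain of~$H$. After a translation, $u \in \cA$. As~$\Omega$ is separating for~$\cA$, the vector~$u\Omega$ is not a multiple of~$\Omega$, and so~$p_+ + p_- > 0$. Since~$u$ is local, a long enough translation~$z_*$ takes it into~$\cB$. Thus signals exist.

A rotation by~$\pi$, followed by a translation back into~$\cA$, exchanges~$p_+$ and~$p_-$. So we may arrange for either one to be positive. Boosts in the direction~$x$ preserve~$\cA$ and~$\cB$. The boost of rapidity~$\rho$ turns a signal into a signal with parameters~$p[\rho]$ and~$z_*[-\rho]$, and leaves~$z_* \cdot p$ unchanged. If~$p_+ > 0$, the ratio in the statement tends to~$z_1$ as~$\rho \to \infty$. If~$p_- > 0$, it tends to~$z_2$ as~$\rho \to -\infty$.
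\end{proof}

The next lemma encodes a message in the position of a pulse, as in position-based decoding~\cite{AJW19} and coding at unit cost~\cite{DPW}.

\begin{lemma}
\label{lem-code}
Fix a signal, a vector~$y \ge 0$, and~$\eta,\delta \in (0,1)$. For every sufficiently large integer~$k$, there are~$N \ge \exp( 2\pi k (y \cdot p - 2\eta) )$ unitary operators~$v_1,\dotsc,v_N \in \cA$ and a measurement in~$\cB$ such that for each~$j$,
\begin{enumerate}
\item in the state~$v_j\Omega$, the two inequalities~$P_\pm \le k(p_\pm + \eta)$ hold together with probability at least~$1-\delta$;
\item in the state~$W(z_* + y) \, v_j\Omega$, the measurement returns~$j$ with probability at least~$1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1) The pulse.} Let~$v \coloneqq \prod_{l=1}^k \tau_{ls}(u)$. We choose~$k$ large, and then~$s$ large depending on~$k$. Let~$\chi(z) \coloneqq \langle u\Omega, W(z) u\Omega \rangle = \omega(u^\dagger \alpha_z(u))$. By Eq.~\eqref{eq-cluster}, for each fixed~$z$,
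\begin{equation}
\label{eq-char}
\lim_{s \to \infty} \; \langle v\Omega, W(z) \, v\Omega \rangle \quad = \quad \chi(z)^k \enspace.
\end{equation}
By the L\'evy continuity theorem, the joint distribution of~$(P_+,P_-)$ in~$v\Omega$ converges to the $k$-fold convolution of their distribution in~$u\Omega$. The law of large numbers gives the first property for~$v$, and hence for its transverse translates.

\textbf{(2) The test.} Let~$\lambda \coloneqq k \, y \cdot p$ and~$w \coloneqq k\eta$, and define
\[
X \quad \coloneqq \quad \int \mu_{-\lambda,w}(r) \; \alpha_{z_* + y[r]}(v^\dagger) \dd r \enspace.
\]
Since~$\alpha_{z_*}(v) \in \cB$ and~$y[r] \ge 0$, this is a contraction in~$\cB$. By Lemma~\ref{lem-reverse} and Eq.~\eqref{eq-kernel},
\[
\norm{X\Omega} \quad = \quad \Big\| \int \mu_{-\lambda,w}(r) \, W(y[r]) \dd r \;\; W(z_*) \, v^\dagger \Omega \Big\| \quad \le \quad e^{\pi(w - \lambda)} \enspace.
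\]
Let~$\widetilde v \coloneqq \alpha_{z_*+y}(v)$. By Eq.~\eqref{eq-char}, dominated convergence, and a rescaling of~$r$,
\begin{align*}
\langle \Omega, X \widetilde v \, \Omega \rangle \quad & = \quad \int \mu_{-\lambda,w}(r) \, \langle v\Omega, W(y - y[r]) \, v\Omega \rangle \dd r \\
& \xrightarrow{\; s \to \infty \;} \quad \int \nu_\eta(r) \, e^{-\ri r \, y \cdot p} \, \chi\big(y - y[r/k]\big)^k \dd r \enspace.
\end{align*}
As the mean~$p$ is finite, $\chi(y - y[r]) = 1 + \ri r \, y \cdot p + o(r)$ for~$r \to 0$. So the last integral tends to~$1$ as~$k \to \infty$.

Restricting the integral that defines~$X$ to a long bounded interval changes~$X$ arbitrarily little in norm, and gives a local contraction~$X' \in \cB$. We may therefore arrange that~$\Pi \coloneqq X'^\dagger X'$ satisfies
\[
\omega(\Pi) \; \le \; 4 \, e^{2\pi(w - \lambda)} \qquad \text{and} \qquad \omega(\widetilde v^\dagger \, \Pi \, \widetilde v) \; \ge \; 1 - \delta/3 \enspace.
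\]

\textbf{(3) The code.} Let~$N \coloneqq \lceil e^{2\pi(\lambda - 2w)} \rceil$. Then~$(N-1)\,\omega(\Pi) \le 4e^{-2\pi w} \le \delta/3$ for large~$k$. For a further large distance~$s'$, set~$v_j \coloneqq \tau_{js'}(v)$ and~$\Pi_j \coloneqq \tau_{js'}(\Pi)$. The~$\Pi_j$ commute. So the operators~$\Pi_j \prod_{l \ne j} (\id - \Pi_l)$ are positive and sum to at most~$\id$, and we complete them to a measurement. By Eq.~\eqref{eq-cluster}, as~$s' \to \infty$ the probability in the second property tends to
\[
\omega(\widetilde v^\dagger \, \Pi \, \widetilde v) \, \big(1 - \omega(\Pi)\big)^{N-1} \quad \ge \quad 1 - 2\delta/3 \enspace. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-limit}]
Theorem~\ref{thm-main} gives the upper bound. For the lower bound, fix a signal and~$\eta \in (0,1)$, and choose~$\delta > 0$ with~$2\delta + 2\sqrt\delta \le (1-\epsilon)/2$. Write~$z - z_* = y - y'$ with~$y,y' \ge 0$. For large~$E$, apply Lemma~\ref{lem-code} with~$k \coloneqq \lfloor E/(p_+ + p_- + 2\eta) \rfloor$.

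Let~$\xi_j$ be the normalized projection of~$v_j\Omega$ onto the joint spectral subspace~$P_\pm \le k(p_\pm + \eta)$. It is within purified distance~$\sqrt\delta$ of~$v_j\Omega$. The span~$\cS$ of the~$\xi_j$ is a finite-dimensional subspace of~$\cH_E$.

Take any entanglement-assisted protocol that implements~$W(z)$ on~$\cS$ with error~$\epsilon$, and let~$q$ be the number of qubits Alice sends. Follow it by the protocol of Theorem~\ref{thm-main} for~$W(y')$ on~$W(z)\cS$, with error~$\delta$. In the second protocol, Alice sends
\[
q' \quad \le \quad \frac{\pi}{\ln 2} \, k \big( y' \cdot p + \eta \, (y'_1 + y'_2) \big) + o(k)
\]
qubits. Run the combined protocol on~$v_j\Omega$, and let Bob perform the measurement of Lemma~\ref{lem-code}. Since~$z + y' = z_* + y$, he obtains~$j$ with probability at least~$1 - \epsilon - 2\delta - 2\sqrt\delta \ge (1-\epsilon)/2$.

The states~$v_j\Omega$ agree on~$\cB$, because each~$v_j$ is a unitary operator in~$\cA$. So Lemma~\ref{lem-count} gives~$4^{q+q'} \ge N(1-\epsilon)/2$, that is,
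\[
q \quad \ge \quad \frac{\pi}{\ln 2} \, k \big( (z - z_*) \cdot p - \eta \, (2 + y'_1 + y'_2) \big) - o(k) \enspace.
\]
Letting~$E \to \infty$ and then~$\eta \to 0$, we obtain
\[
\liminf_{E \to \infty} \frac{Q^\epsilon(E,z)}{E} \quad \ge \quad \frac{\pi}{\ln 2} \cdot \frac{(z - z_*) \cdot p}{p_+ + p_-} \enspace.
\]
The theorem now follows from Lemma~\ref{lem-signal} and the non-negativity of the cost.
\end{proof}

\section{Conclusion and outlook}
\label{sec-outlook}

For fields satisfying (F1)--(F3), we have shown that a slab of width~$L$ can be redistributed, on any finite-dimensional space of states of energy at most~$E$, with
\[
\frac{\pi}{\ln 2} \, EL + \Order\Big( \sqrt{EL \log (2/\epsilon)} + \log^2 (2/\epsilon) \Big)
\]
qubits. Time evolution obeys the corresponding bound in each direction. With~(F4), the leading terms are optimal at high energy. This gives a one-shot coding theorem behind the inequality of Blanco and Casini. No entropy enters the proof, and the constant~$\pi$ arises as the imaginary rapidity that turns a translation to the right into one to the left.

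Our local operations depend on the subspace~$\cS$, although the cost does not. We do not know whether a single protocol can serve all of~$\cH_E$. The operations are also obtained through the classification of factors, with no bound on the energy or the volume they use. An explicit construction for free fields would be of interest.

The lower bound uses the infinite transverse extent of the slab, and does not cover a fixed theory in one space dimension. It would be natural to ask how the cost depends on the number of species and the area when both are finite. We also leave open the true order of the second term, and whether the leading constant can be attained for all states without messages from Bob.

\end{document}
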